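# A Short Analysis of the Multiple-Choice Secretary Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm sees $n$ distinct non-negative numbers in uniformly random order, knows $n$, and may keep up to $k\le n$ of them. Kleinberg proved that a recursive algorithm keeps, in expectation, at least a $1-5/\sqrt k$ fraction of the sum of the $k$ largest. We give a short, complete proof for the same algorithm, with $2+\sqrt2$ in place of $5$. The proof counts how many of the $k$ largest numbers are missed, and its only estimate is one second moment. The same count gives the ratio $1-\sqrt{8/k}$ for a deterministic rule, without induction.

## 1 Introduction

An adversary fixes a set $S$ of $n$ distinct non-negative numbers, which are shuffled uniformly and shown to a player one at a time. The player knows only $n$ and a budget $k\le n$, and must keep or discard each number on the spot. The aim is to keep at most $k$ numbers whose sum is close to $v$, the sum of the $k$ largest elements of $S$. For $k=1$ the classical secretary rule [3] earns about $v/e$. Kleinberg [7, Theorem 2.1] showed that for general $k$ the player can earn $(1-5/\sqrt k)v$ in expectation. How little does it take to prove this? We show that it follows from one observation about his algorithm: *a threshold that has rank $R$ in $S$ costs at most $|R-k|$ of the $k$ best elements.* This holds for every arrival order, whether the threshold is too high or too low.

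The proof sketch in [7] tracks value through the recursion. It uses a binomial sum to estimate the value available in the first half of the input. It then estimates the value collected in the second half by a conditional expectation, and combines the two bounds numerically, leaving the details of these last two steps to the reader. We keep from [7] the induction, the uniformly random split, and the variance of a sum of geometric variables. The two value estimates and their combination are replaced by inequality (2) below, and values enter only through a short exchange argument. The passage from counts to values is a known device (see Chan, Chen and Jiang [2] and Albers and Ladewig [1]), and we prove the form we need. Measuring a threshold by its error in rank is also central to the work of Qiao and Zhang [8] on a low-memory variant of the algorithm.

Other routes use Chernoff bounds. The exposition of Gupta and Singla [4] adds safety margins to the thresholds and obtains the weaker ratio $1-O(\sqrt{(\log k)/k})$. Kesselheim, Radke, Tönnis and Vöcking [5] obtain $1-O(1/\sqrt k)$ as a special case of a theorem on packing programs, by scaling the budget with elapsed time. Kesselheim and Tönnis [6] use a rounded-down version of that rule for temporary hiring. Both papers bound the value of a tentative selection and, separately, the probability that there is room for it. Section 3 shows that for the present problem one count handles both. Neither algorithm below is new; our contribution is the analysis.

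## 2 Algorithm

We recall the algorithm of [7]. With budget $k=1$, it skips $\lfloor n/e\rfloor$ arrivals and takes the first later one that is larger than all its predecessors, if there is one. With budget $k>1$, it sets $\ell=\lfloor k/2\rfloor$ and draws $m$ from the binomial distribution $B(n,1/2)$. Let $Y$ be the set of the first $m$ arrivals and $Z$ the rest. The algorithm runs recursively on $Y$ with budget $\ell$. It then takes each element of $Z$ that exceeds $y$, the $\ell$-th largest element of $Y$, as long as fewer than $k$ elements have been taken in all.

When $m<\ell$ we put $y=-\infty$. This case is left unspecified in [7].

**THEOREM 2.1.** *Let $S$ be a set of $n$ distinct non-negative numbers presented in uniformly random order, let $1\le k\le n$, and let $v$ be the sum of the $k$ largest. The numbers selected by the algorithm have expected sum at least*
$$\Bigl(1-\frac{2+\sqrt2}{\sqrt k}\Bigr)v\;\ge\;\Bigl(1-\frac5{\sqrt k}\Bigr)v .$$

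*Proof.* Let $T$ consist of the $\min(k,n)$ largest elements of $S$, and let $M$ be the number of *misses*, that is, elements of $T$ that are not selected. With $c=2+\sqrt2$, we show by induction on $k$ that
$$\mathbf E M\le c\sqrt k \tag{1}$$
for every $n\ge0$, including $n<k$. Lemma 2.2 below turns (1) into the theorem. For $k=1$ we have $M\le1$, so let $k>1$.

Each subset of $S$ equals $Y$ with probability $2^{-n}$. We may therefore generate $Y$ from an infinite sequence of fair coin tosses, placing the $i$-th largest element of $S$ in $Y$ when toss $i$ is heads ($i\le n$). Let $R$ be the position of the $\ell$-th head. If $R\le n$ then $y$ is the $R$-th largest element of $S$, and otherwise $y=-\infty$. In both cases $C=\{x\in S:x\ge y\}$ consists of the $\min(R,n)$ largest elements of $S$. Write $a^+=\max(a,0)$. Every miss lies in one of three sets.

- The set $T\setminus C$ has at most $(k-R)^+$ elements.
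- The set $C\cap Z$ has at most $R-\ell$ elements, the number of tails before toss $R$. At least $k-\ell$ selections remain for them, so at most $(R-k)^+$ go unselected.
- The set $C\cap Y$ consists of the $\min(\ell,m)$ largest elements of $Y$. Its unselected elements are exactly the misses of the recursive call. Let $M'$ be their number.

Adding these gives
$$M\le M'+|R-k|. \tag{2}$$

The variable $R$ is a sum of $\ell$ independent waiting times for a head, each with mean $2$ and variance $2$. Since $k-2\ell$ is $0$ or $1$,
$$\mathbf E(R-k)^2=2\ell+(k-2\ell)^2=k,$$
and so $\mathbf E|R-k|\le\sqrt k$. Given the set $Y$, its elements arrive in uniformly random order, so $\mathbf EM'\le c\sqrt\ell$ by induction. Hence $\mathbf EM\le c\sqrt{k/2}+\sqrt k=c\sqrt k$. ∎

It remains to pass from misses to value. Write $x_1,\dots,x_n$ for the arrivals. A *threshold rule* selects $x_t$ exactly when it exceeds a threshold taken from the list $-\infty,+\infty,x_1,\dots,x_{t-1}$. The position in this list may depend only on the relative order of $x_1,\dots,x_{t-1}$ and on random choices made in advance. The algorithm above is such a rule: its cut points can all be drawn in advance, it uses only comparisons, and its threshold is $+\infty$ whenever it is skipping or the current call has spent its budget.

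**LEMMA 2.2.** *In the setting of Theorem 2.1, the numbers selected by any threshold rule have expected sum at least $(1-\mathbf EM/k)\,v$, where $M$ is its number of misses.*

*Proof.* Let $s_1>\dots>s_n$ be the elements of $S$, and let $p_i$ be the probability that $s_i$ is selected. Fix the random choices and an order in which $s_{i+1}$ is selected, say at time $t$. Now exchange $s_i$ and $s_{i+1}$. No element lies between them, so the relative order of the first $t-1$ arrivals is unchanged, and the threshold at time $t$ comes from the same position. That threshold was below $s_{i+1}$, so the exchange did not touch it. Thus $s_i$ is selected in the new order. The exchange is a bijection on orders, so $p_i\ge p_{i+1}$.

Expanding $\sum_{i,j\le k}(p_i-p_j)(s_i-s_j)\ge0$ now gives
$$\sum_{i\le k}p_is_i\;\ge\;\frac vk\sum_{i\le k}p_i\;=\;\frac vk\,(k-\mathbf EM).$$
The elements outside $T$ contribute a non-negative amount. ∎

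## 3 Deterministic algorithm

If one is free to change the algorithm, the induction can be dropped too. Following [5, 6], call $x_t$ a *candidate* if it is among the $\lfloor kt/n\rfloor$ largest of $x_1,\dots,x_t$. Select candidates as they arrive, until $k$ have been selected.

**THEOREM 3.1.** *In the setting of Theorem 2.1, the numbers selected by this rule have expected sum at least $(1-\sqrt{8/k})\,v$.*

*Proof.* This is a threshold rule, so by Lemma 2.2 it suffices to show that $\mathbf EM\le\sqrt{8k}$. Let $C$ now be the set of all candidates. The budget turns away $(|C|-k)^+\le|C\setminus T|$ of them, so
$$M\le|T\setminus C|+|C\setminus T|=|T\,\triangle\,C| .$$

Fix $t$, put $\mu=kt/n$, and let $h$ be the number of elements of $T$ among the first $t$ arrivals. Given the set of these arrivals, the rank of $x_t$ in it, counted from the top, is uniform on $\{1,\dots,t\}$. We have $x_t\in T$ exactly when this rank is at most $h$, and $x_t\in C$ exactly when it is at most $\lfloor\mu\rfloor$. Therefore
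$$\Pr(x_t\in T\,\triangle\,C)=\frac{\mathbf E\,\bigl|h-\lfloor\mu\rfloor\bigr|}{t}.$$
The variable $h$ is hypergeometric, with mean $\mu$ and variance at most $\mu$. Also $(\mu-\lfloor\mu\rfloor)^2\le\mu-\lfloor\mu\rfloor\le\mu$. Thus $\mathbf E(h-\lfloor\mu\rfloor)^2\le2\mu$, and the displayed probability is at most $\sqrt{2\mu}/t$. Summing over $t$ and using $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, we get
$$\mathbf EM\le\sum_{t=1}^n\sqrt{\frac{2k}{nt}}\le\sqrt{8k}. \qquad ∎$$

## References

[1] S. Albers and L. Ladewig. New results for the $k$-secretary problem. *Theoret. Comput. Sci.*, 863:102–119, 2021.

[2] T.-H. H. Chan, F. Chen, and S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP: impacts on online $K$-item auction and bipartite $K$-matching with random arrival order. In *Proc. 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[3] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Sov. Math. Dokl.*, 4, 1963.

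[4] A. Gupta and S. Singla. Random-order models. In *Beyond the Worst-Case Analysis of Algorithms*, chapter 11. Cambridge University Press, 2020. arXiv:2002.12159.

[5] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *Proc. 46th ACM Symposium on Theory of Computing*, 2014. arXiv:1311.2578.

[6] T. Kesselheim and A. Tönnis. Think eternally: improved algorithms for the temp secretary problem and extensions. In *Proc. 24th European Symposium on Algorithms*, 2016. arXiv:1606.06926.

[7] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *Proc. 16th ACM-SIAM Symposium on Discrete Algorithms*, pages 630–631, 2005.

[8] M. Qiao and W. Zhang. Optimal $k$-secretary with logarithmic memory. arXiv:2502.09834, 2025.
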